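# Compressible Planar Deterministic MDPs: Near-Optimal Encodings of Directed Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the exact distances among any $k$ vertices of an unweighted planar directed graph on $n$ vertices can be stored in $\sqrt{kn}\cdot n^{o(1)}$ bits. We also give every vertex a label of $n^{1/3+o(1)}$ bits, so that two labels determine the distance from one vertex to the other. Both bounds are optimal up to the factor $n^{o(1)}$, the first for all $k\ge n^{1/3}$. This answers a question of Abboud, Gawrychowski, Mozes and Weimann, who asked whether their undirected compression bound extends to directed graphs. The proof treats distance functions as the reward peaks of a deterministic Markov Decision Process and tracks where each peak nearly dominates the others.

## 1 Introduction

A Markov Decision Process (MDP) describes an agent that moves between states and collects rewards, discounted by a factor $\gamma$ per step. When each action has a single outcome, the dynamics form a directed graph $G$ on the $n$ states. Let $d(u,v)$ be the least number of steps from $u$ to $v$. We consider planar $G$, such as a grid world with walls and one-way doors.

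Bertram and Wei [1] describe the value function of such a process as an upper envelope of peaks, where a peak of height $h$ at $v$ is worth $h\gamma^{d(u,v)}$ at $u$. Their key observation is that dominance persists. A step toward the dominant peak multiplies its value by $1/\gamma$, and no other peak gains more. Finding the dominant peak requires only heights and distances, which raises the question of how many bits the distances need.

For undirected graphs, Abboud, Gawrychowski, Mozes and Weimann [2] encode the distances among $k$ vertices in $\tilde O(\sqrt{kn})$ bits. They call it an "intriguing and wide open question" to extend any of their upper bounds to directed planar graphs. They also ask whether one-way edges allow an arbitrary $k\times k$ Boolean matrix to be encoded in the distances of a planar graph with $O(k^2)$ vertices.

In this paper we show that, for unweighted planar directed graphs:

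1. labels of $n^{1/3+o(1)}$ bits determine all distances;
2. the distances among any $k$ states are preserved exactly by a weighted directed graph with $\sqrt{kn}\cdot n^{o(1)}$ edges;
3. encoding arbitrary $k\times k$ matrices requires $k^{3-o(1)}$ vertices.

Throughout, $n^{o(1)}$ stands for $2^{O(\log^{2/3}n\,\log\log n)}$. We do not obtain the polylogarithmic overhead known in the undirected case.

## 2 Related Work

Gavoille, Peleg, Pérennes and Raz [3] gave planar distance labels of $O(\sqrt n\log n)$ bits, improved to $O(\sqrt n)$ in [4]. Their construction of hard graphs shows that labels need $\Omega(n^{1/3})$ bits, and that $k\ge n^{1/3}$ terminals need $\Omega(\sqrt{kn})$ bits (see [2]). These lower bounds also apply to directed graphs.

Two recent preprints [5, 6] reach $\tilde O(n^{1/3})$-bit labels for undirected planar graphs. The square-root phenomenon behind our Theorem 2 appears for that case in [5], which minimizes a sum of two distance sequences along a separator path of length $d$ with $\tilde O(\sqrt d)$ bits per vertex.

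Directions cause two difficulties. Distances may jump arbitrarily across one edge, which destroys the unit-Monge property used in [2]. A shortest path may also cross a shortest separator path many times.

We borrow several tools. The decomposition is Thorup's [7]. Regions of dominance are additively weighted Voronoi cells [10], and forms of Lemma 2 and of the Monge inequality are standard [11, 12]. Lemma 4 is a shallow cutting [13], proved by random sampling as in [14]. The choice of scales in Theorem 1 is inspired by multiscale decompositions in fractal geometry [15]. Our relays generalize 2-hop labels [16], and long paths are handled by hitting sets [17].

To our knowledge, the best bounds in the literature for the directed problems were $\tilde O(\sqrt n)$ bits per label and $\tilde O(\min\{k^2,n\})$ bits for $k$ terminals.

## 3 Review of Key Concepts

The graph $G$ is simple, its edges have length one, and $n$ is large. Logarithms are to base 2, and $\tilde O$ hides fixed powers of $\log n$. Connectivity ignores directions. On a logarithmic scale a peak is a distance function plus a constant, and the dominant peak is the lowest such function.

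We use four standard facts.

- **(F1)** Suppose a graph is drawn in a disc without crossings, with four vertices in order on the boundary. A connected subgraph containing the first and third meets every connected subgraph containing the second and fourth.
- **(F2)** If a tree is drawn in a disc, a walk around the tree visits the leaves on the boundary in their cyclic order.
- **(F3)** A vertex-weighted planar graph with a rooted spanning tree has two root paths whose removal leaves no component with more than $2/3$ of the weight [8].
- **(F4)** For fixed $s$, a sequence over $r\ge2$ symbols with no immediate repetition and no alternating subsequence $abab\dots$ of length $s$ has length $O(r\log r)$ [9].

We need Thorup's decomposition in the following form.

**Lemma 1.** There is a family of pairs $(Q,P)$, where $Q$ is a subgraph of $G$ and $P\subseteq Q$ is a shortest directed path of $G$, with two properties. Each state lies in $Q$ for $O(\log n)$ pairs. Whenever $d(u,v)<\infty$, some pair has $d_Q(u,v)=d(u,v)$ and every shortest $u$–$v$ path of $Q$ meets $P$.

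*Proof.* Assume $G$ is connected. Let $S_0$ be the set reachable from a fixed root, and let $S_{-1}=\emptyset$. For odd $j$, let $S_j$ be the states that reach $S_{j-1}$. For even $j>0$, let it be the states reachable from $S_{j-1}$. Every directed path lies in one piece $S_{j+1}\setminus S_{j-1}$.

Join each state of $S_j\setminus S_{j-1}$ to $S_{j-1}$, or to the root if $j=0$, by a shortest-path forest. For a given piece, contract $S_{j-1}$ into the root. Within the piece, a root path then consists of at most two shortest directed paths.

For a component of the piece, apply (F3) with the weight uniform on that component. Delete the parts of the two root paths that lie in it, and recurse. The deleted set stays closed under ancestors, so these parts are terminal segments of root paths. They form at most four disjoint shortest directed paths. Delete them one at a time, and record each as $P$, with $Q$ the part of the component present just before its deletion.

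The recursion has depth $O(\log n)$. For $(u,v)$, take a piece containing a shortest path, and the deletion that destroys the last shortest path in that piece. ∎

## 4 Methodology

Our aim is to divide the pairs at distance at most $D$ into groups on which $d(u,v)=x(u)+y(v)$, with each state in about $\sqrt D$ groups. We start with one group, on which this equation holds with error $D$. Each doubling of the number of groups per state will divide the error by roughly four.

### 4.1 Dominance

**Definition 1.** A function on an ordered set has at most $s$ *runs* if the set can be cut into $s$ intervals on each of which the function is monotone. A family of functions is *tame* if the difference of any two members has $O(1)$ runs.

A *zigzag* is a sequence of five increasing positions along which a function strictly rises and falls in alternation. A function with no zigzag has at most three runs.

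**Lemma 2.** Let a directed graph with nonnegative lengths be drawn in a disc without crossings, with vertices $z_1,z_2,\dots$ in order on the boundary. If the distances are finite, then $i\mapsto d(u,z_i)-d(w,z_i)$ has no zigzag. The same holds for distances from the $z_i$.

*Proof.* Exchanging $u$ and $w$ if needed, a zigzag reads low, high, low, high, low. Both neighbors of the smaller high lie below both highs. So there are four positions at which the difference is alternately below and above some number $c$.

Say that $u$ dominates $z$ if $d(u,z)<d(w,z)+c$, and that $w$ dominates $z$ if the reverse strict inequality holds. Stepping back along a shortest path from $u$ lowers $d(u,\cdot)$ by the full edge length and $d(w,\cdot)$ by no more. Hence the region dominated by $u$ is connected, and so is the region dominated by $w$. These regions are disjoint, contradicting (F1). Reversing all edges gives the last claim. ∎

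This property survives taking an upper envelope of peaks. Call a matrix $C$ *Monge* if $C(i,j)+C(i',j')\le C(i,j')+C(i',j)$ whenever $i\le i'$ and $j\le j'$.

**Lemma 3.** Let $C$ be Monge and put $\tilde\varphi_u(i)=\max_j\{\varphi_u(j)-C(i,j)\}$. If $\varphi_u-\varphi_w$ has no zigzag, then neither does $\tilde\varphi_u-\tilde\varphi_w$.

*Proof.* Suppose the latter has one. At each high choose a maximizing $j$ for $u$, and at each low choose one for $w$. At these indices $\varphi_u-\varphi_w$ is at least the high, or at most the low. It remains to show that the chosen indices increase.

Let a high $i$ be followed by a low $i'$, with choices $j$ and $j'$. If $j'\le j$, then
$$\tilde\varphi_u(i')+\tilde\varphi_w(i)\ \ge\ \varphi_u(j)-C(i',j)+\varphi_w(j')-C(i,j')\ \ge\ \tilde\varphi_u(i)+\tilde\varphi_w(i').$$
This contradicts the fall from $i$ to $i'$. A low followed by a high is symmetric. ∎

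### 4.2 Tiles

**Definition 2.** An *instance* consists of:

- sets $U$ of sources and $V$ of targets, each of size at most $n$;
- a complete binary tree of depth between $1$ and $O(\log n)$, whose leaves are called *blocks*;
- ordered sets of $O(n)$ entry gates and $O(n)$ exit gates, each assigned to blocks in an order-preserving way;
- tame families of integer functions $(f_u)_{u\in U}$ on the entry gates and $(g_v)_{v\in V}$ on the exit gates;
- an integer $B(i,j)$ for each entry gate $i$ and exit gate $j$ of the same block.

For a node $K$, let $M_K(u,v)$ be the minimum of $f_u(i)+B(i,j)+g_v(j)$ over gates in a common block under $K$. Write $M$ for $M_{\rm root}$. The *block of a pair* $(u,v)$ is the leftmost block attaining $M(u,v)$. We fix minimizing gates there and call them the gates of the pair.

The definition is symmetric in sources and targets. The root has level 0, and we identify a node with the blocks or gates under it.

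**Definition 3.** A *tile* $T$ of *spread* $\rho_T\in\mathbb Z_{\ge0}$ is a set $E_T$ of pairs whose blocks lie under a node $K$, together with integer functions $x$ and $y$ on its sources $U_T$ and targets $V_T$, such that
$$x(u)+y(v)\le M_K(u,v)\quad\text{on }U_T\times V_T,\qquad M(u,v)\le x(u)+y(v)+\rho_T\quad\text{on }E_T .$$
The tile is *sound* if the second inequality holds on all of $U_T\times V_T$. Its level is the level of $K$.

Passing to a subset of the pairs, and to a lower node containing their blocks, gives a *subtile*. This preserves spread and soundness.

In a tile, each source nearly dominates at its own gates. Indeed, let $(u,v)\in E_T$ have entry gate $i$, and let $w\in U_T$. Then $x(w)+y(v)\le M(u,v)-f_u(i)+f_w(i)$, so
$$f_u(i)-x(u)\le f_w(i)-x(w)+\rho_T. \tag{1}$$

Conversely, take a set of pairs with blocks under $J$, and let $u_0$ be one of its sources. Suppose that for every source $u$ of the set, the values of $f_u-f_{u_0}$ on $J$ lie in an interval of length $\omega$. Then
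$$x(u)=\min_J(f_u-f_{u_0}),\qquad y(v)=M_J(u_0,v) \tag{2}$$
make the set a sound tile of spread at most $\omega$.

### 4.3 Localization

**Lemma 4.** Let positions be the leaves, in order, of a binary tree of depth $O(\log n)$. Let $(z_u)$ be functions on the positions whose pairwise differences change sign $O(1)$ times. Let $\mu$ be a probability measure with every $\mu(u)\ge n^{-2}$, and put $Z(u,i)=\{w:z_w(i)\le z_u(i)\}$. Then there is a family of *cells* $(K',U')$, each a node and a set of indices, such that:

1. every $(u,i)$ has a cell with $i\in K'$, $Z(u,i)\subseteq U'$ and $\mu(Z(u,i))\ge\mu(U')/10$;
2. every position lies in $O(\log n)$ cells, and $\sum\mu(U')=O(\log^3n)$.

*Proof.* Treat each of the $O(\log n)$ values $\theta=1,\frac12,\frac14,\dots$ down to $n^{-2}$ separately. Call $u$ *low* at $i$ if $\mu(Z(u,i))\le\theta$. The indices low at $i$ have total measure at most $\theta$, and they lie strictly below all others there.

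Scan the positions. Close an interval $I$ as soon as the set $U(I)$ of indices low somewhere in $I$ has measure at least $4\theta$. Every interval, including a final unclosed one, has $\mu(U(I))\le5\theta$.

To count closed intervals, draw $r=\max\{2,\lfloor1/(10\theta)\rfloor\}$ independent samples from $\mu$. Fix a closed $I$, and for each member of $U(I)$ fix a position in $I$ where it is low. With probability $\Omega(1)$, exactly two samples fall in $U(I)$. Given this, with probability at least $1-\frac14-\frac14$, neither is low at the other's position. In that event each is the unique lowest sample somewhere in $I$.

List the unique lowest samples from left to right, omitting immediate repetitions. By (F4) the list has length $O(r\log r)$. Taking expectations shows that there are $O(\theta^{-1}\log n)$ intervals.

Split each $I$ into $O(\log n)$ nodes $K'$ and form the cells $(K',U(I))$. This gives the second claim. For the first, use the $\theta$ with $\theta/2<\mu(Z(u,i))\le\theta$. ∎

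### 4.4 Refining Tiles

Fix a set $E$ of pairs and an integer $1\le L\le\log n$. Let $\deg(u)$ be the number of pairs of $E$ with source $u$, and extend $\deg$ additively to sets. Let $\delta_u(K)$ be the fraction of these pairs whose block is under $K$. Define $\delta_v(K)$ for targets in the same way. These quantities always refer to $E$, even after pairs are discarded.

If $K_l$ is the level-$l$ ancestor of the block of $(u,v)$, the *profile* of that pair is
$$a_l=\min\{L,\lfloor-\log\delta_u(K_l)\rfloor\},\qquad b_l=\min\{L,\lfloor-\log\delta_v(K_l)\rfloor\}.$$
Both sequences start at 0 and are nondecreasing.

An *$(a,b,m,R)$-family* is a collection of disjoint tiles in $E$, all at one level. Each source must lie in at most $m2^a$ tiles, each target in at most $m2^b$ tiles, and
$$\sum_T|E_T|\,\rho_T\le R\,2^{-a-b}|E|.$$

The next lemma refines a family over a range of levels on which the source profile stays ahead of the target profile.

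**Lemma 5.** There is $\lambda=(\log n)^{O(1)}$ with the following property. Take an $(a,b,m,R)$-family at level $h$. Let $h'\ge h$, $\sigma\ge0$, $\Lambda\ge1$ and $a',b'\le L$, with $a'-b'\ge a-b-\sigma$. Suppose every pair in the family satisfies:

- $a_h=a$, $b_h=b$, $a_{h'}=a'$ and $b_{h'}\le b'$;
- $a_l,b_l<L$ and $a_l-b_l\ge a-b-\sigma$ for $h\le l<h'$.

Then, after at most $\lambda m|E|/\Lambda$ pairs are discarded, the rest form an $(a',b',\lambda m,\lambda\Lambda^22^\sigma R)$-family at level $h'$. Each new tile is sound or is a subtile of an old one.

*Proof.* Call the nodes at level $h'$ *windows*. Within an old tile with node $K$, a target $v$ uses at most $2^{b'-b+2}$ windows. This is clear if $h=h'$. Otherwise $\delta_v(K)\le2^{-b}$, and each window used either has $\delta_v>2^{-b'-1}$ or has a parent with $\delta_v>2^{-b'}$. Likewise a source uses at most $2^{a'-a+2}$ windows.

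If $2^{a'-a}\le\Lambda$, split each tile by windows. This suffices, since $2^{(a'-a)+(b'-b)}\le\Lambda^22^\sigma$.

Otherwise put
$$\tau=2^{-a}/\Lambda,\qquad \eta=\Lambda2^{\sigma+b-b'}.$$
Every pair $(u,v)$ with window $J$ now satisfies $\delta_u(J)\le2^{-a'}<\tau$ and $\delta_u(J)/\tau\le\eta$.

From each tile $T$ we will discard $\tilde O(\tau\deg(U_T))$ pairs. This is within the allowance, because $\sum_T\deg(U_T)\le m2^a|E|$. First discard every tile with $|E_T|<\tau\deg(U_T)$. Fix a remaining tile and write $\rho=\rho_T$. All measures below are proportional to $\deg$.

*Step 1: choose reference peaks.* Extend the tree below the blocks so that its leaves are the entry gates. Apply Lemma 4 under $K$ to $z_u=f_u-x(u)$, for $u\in U_T$. Assign a pair with source $u$ and entry gate $i$ to a cell $(K_1,U_1)$ provided for $(u,i)$. Discard the pairs whose $K_1$ is at or below the window level. Each cell loses at most $\tau\deg(U_1)$ pairs.

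In each other cell choose $O(\log n)$ *references* in $U_1$ that meet all the sets $Z(u,i)$ of its pairs. Random sampling does this, as each set has a tenth of the measure. Give each pair a reference $w\in Z(u,i)$. By (1), $|z_u(i)-z_w(i)|\le\rho$.

*Step 2: bound the total variation.* Fix a cell and a reference $w$. For $u\in U_1$, let $\hat z_u$ be $z_u-z_w$ truncated to $[-\rho,\rho]$. The gates split into $O(1)$ intervals on each of which $z_u-z_w$ is monotone and lies wholly above, within or below $[-\rho,\rho]$. Hence $\hat z_u$ has total variation $O(\rho)$. The family $(\hat z_u)$ is tame, because on each of $O(1)$ intervals a difference of two members is, up to a constant, a difference of two of the $f$'s.

Discard the pairs whose window is not inside one of these intervals for their source. This costs $O(\tau\deg(U_1))$ pairs. For the others, $\hat z_u=z_u-z_w$ on the window, and it is monotone there.

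Write $\Delta_Jf$ for the value of $f$ at the last gate of $J$ minus its value at the first. As functions of the window $J$, the numbers $\Delta_J\hat z_u$ have pairwise differences with $O(1)$ sign changes. Apply Lemma 4 under $K_1$ to $-\Delta_J\hat z_u$ for the pairs with $\Delta_J\hat z_u\ge0$, and to $\Delta_J\hat z_u$ for the others.

A *group* is the set of pairs with the same first cell, reference, sign and second cell $(K_2,U_2)$. Each window lies under $K_2$ for $\tilde O(1)$ groups, and
$$\sum_{\rm groups}\deg(U_2)=\tilde O(\deg(U_T)). \tag{3}$$

Fix a group, and let $\mu$ be the normalized measure on $U_2$. Let $\omega(J)$ be the largest $|\Delta_J\hat z_u|$ among its pairs with window $J$. A tenth of $U_2$ has $|\Delta_J\hat z|\ge\omega(J)$. Averaging the total variation over $\mu$ gives
$$\sum_J\omega(J)=O(\rho). \tag{4}$$

*Step 3: discard frequent crossings.* Say that $u$ and $u'$ *cross* on a node $K'$ if $f_u-f_{u'}$ is not monotone there. Let $\chi(u,K')$ be the $\mu$-measure of the sources that cross $u$ on $K'$. By tameness, $\chi(u,\cdot)$ sums to $O(1)$ on each level.

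Keep a pair with source $u$ and window $J$ only if
$$1\le\delta_u(K_2)/\tau,\qquad\text{and}\qquad\chi(u,K')\le\delta_u(K')/\tau\ \text{ for all }J\subseteq K'\subseteq K_2. \tag{5}$$
This discards $O(\tau\deg(U_2)\log n)$ pairs. A kept pair has $J\ne K_2$ and $\chi(u,J)\le\eta$.

*Step 4: form the new tiles.* In a window $J$, give $u$ the rank $r(u)=\mu\{u':\Delta_Jf_{u'}<\Delta_Jf_u\}$. Call $u$ *heavy* if the sources with the same increment as $u$ have measure above $2\eta$, and *light* otherwise. Classify the kept pairs of the group by window, by the index $\lfloor r(u)/\eta\rfloor$, and by whether $u$ is heavy. Each class becomes a sound tile through (2).

The sources of a heavy class share one increment. Any two of them are crossed by measure at most $2\eta$ in total, so some source with that increment crosses neither. All three differ by constants on $J$. Thus a heavy class has spread 0.

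Now let $u$ and $u'$ be sources of light classes, with the index of $u'$ larger by at least 3. The sources with increment in $[\Delta_Jf_u,\Delta_Jf_{u'})$ have measure above $2\eta$, so one of them crosses neither. Therefore $f_{u'}-f_u$ is nondecreasing on $J$.

List the nonempty light classes in one residue modulo 3, with representatives $u_1,u_2,\dots$. In an interior class $c$, every change between consecutive gates lies between the changes of $f_{u_{c-1}}$ and $f_{u_{c+1}}$. Its spread is thus at most $\Delta_Jf_{u_{c+1}}-\Delta_Jf_{u_{c-1}}$. The first and last classes have spread at most $2\omega(J)$, by Step 2. Telescoping, the spreads in $J$ sum to $O(\omega(J))$.

The sources of a light class have measure at most $3\eta$, so the class has at most $3\eta2^{-a'}\deg(U_2)$ pairs. By (3), (4) and $\deg(U_T)\le|E_T|/\tau$, the new tiles $T'$ arising from $T$ satisfy
$$\sum_{T'}|E_{T'}|\rho_{T'}=\tilde O\big(\eta2^{-a'}\rho|E_T|/\tau\big)=\tilde O(\Lambda^22^\sigma)\,2^{a+b-a'-b'}|E_T|\rho .$$
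This is the required bound on spreads. A source lies in one class per window and group, which gives the required bound for sources.

*Step 5: count the tiles of a target.* Fix $v$ and a group. The *partners* in a node $K'$ are the sources $u$ of kept pairs $(u,v)$ with block under $K'$. Let $W(K')$ be the set of sources in $U_2$ whose increment on $K'$ lies strictly between the least and greatest increments of these partners.

In a window $J$, the partners that do not have the least increment have ranks in an interval of length $\mu(W(J))$. So $v$ lies in at most $6+2\mu(W(J))/\eta$ classes there.

Let $K'\subseteq K_2$ be above the window level, with children $K^{\rm L}$ and $K^{\rm R}$. Let $\chi^*$ be the largest $\chi(u,K')$ over partners in $K'$. We claim that
$$\mu(W(K^{\rm L}))+\mu(W(K^{\rm R}))\le\mu(W(K'))+8\chi^*. \tag{6}$$

Choose partners of least and greatest increment in each child that has partners. Remove the sources that cross any of them on $K'$. These have measure at most $4\chi^*$. By monotonicity, a remaining member of $W(K^{\rm L})$ or $W(K^{\rm R})$ belongs to $W(K')$.

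Suppose a remaining source belongs to both. Let $u$ be the least partner on the left and $u'$ the greatest on the right, with entry gates $i<i'$. Comparing both with that source shows that $f_u-f_{u'}$ is nonincreasing on $K'$. But exchanging the gates of the two pairs gives
$$(f_u-f_{u'})(i)<M(u,v)-M(u',v)\le(f_u-f_{u'})(i').$$
The first inequality is strict because $(u',v)$ uses its leftmost optimal block. This contradiction proves (6).

If $K'$ has level $l<h'$ and $u$ is a partner in it, the hypothesis on profiles gives
$$\delta_u(K')/\tau\le\Lambda2^{a-a_l}\le\Lambda2^{\sigma+b-b_l}\le2\Lambda2^{\sigma+b}\delta_v(K').$$
By (5), this bounds $\chi^*$. For $K'=K_2$ it also bounds $1$, and hence $\mu(W(K_2))$.

Sum (6) over all nodes and groups. Each node occurs in $\tilde O(1)$ groups, and $\delta_v$ sums to at most $2^{-b}$ on each level under $K$. Hence $\sum\mu(W(J))=\tilde O(\Lambda2^\sigma)$, and $v$ lies in $\tilde O(2^{b'-b})$ new tiles arising from $T$. ∎

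### 4.5 Alternating Between Sources and Targets

Neither profile need stay ahead throughout. We therefore cut the levels into a few ranges and exchange the roles of sources and targets between them.

**Theorem 1.** There is $\Gamma=2^{O(\log^{2/3}n\,\log\log n)}$ with the following property. Let $E$ be a tile at level 0 with spread $\rho\ge1$, and let $1\le L\le\log n$. Then there are $\ell\le L$ and disjoint tiles containing at least $|E|/\Gamma$ of its pairs, such that:

1. each source and each target lies in at most $\Gamma2^\ell$ tiles;
2. each tile has spread at most $\Gamma\rho4^{-\ell}$, and tiles of spread 0 are sound;
3. either $\ell=L$, or the node of every tile is a block.

*Proof.* Put $q=\lceil\log^{1/3}n\rceil$. For a given pair, let $h_0$ be the first level with $\max\{a_l,b_l\}=L$, or the last level if there is none. Let $\ell=\max\{a_{h_0},b_{h_0}\}$. We describe the case $a_{h_0}=\ell$, as the other is symmetric.

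Write $\zeta_l=a_l-b_l$. Let $h_1$ minimize $\zeta$ on $[0,h_0-1]$, let $h_2$ maximize it on $[0,h_1]$, let $h_3$ minimize it on $[0,h_2]$, and continue to $h_q$. For $1\le j<q$, the number $|\zeta_{h_j}-\zeta_{h_{j+1}}|$ is the range of $\zeta$ on $[0,h_j]$. These numbers are nonincreasing in $j$. They sum to at most $2L$, because the profiles are monotone. So $|\zeta_l|\le\sigma_0:=2L/(q-1)$ for $l\le h_q$.

The *type* of the pair is the list of triples $(h_j,a_{h_j},b_{h_j})$ for $0\le j\le q$. There are at most $N=(\log n)^{O(q)}$ types. The pairs of the most common type form a $(0,0,1,\rho)$-family. Apply Lemma 5 to it $q+1$ times, with $\Lambda=4(q+1)\lambda^{q+1}N$:

- Go from level 0 to $h_q$ with $\sigma=\sigma_0$.
- For $j=q-1,\dots,1$, go from $h_{j+1}$ to $h_j$ with $\sigma=0$. Exchange sources and targets when $h_{j+1}$ is a maximizer.
- Go from $h_1$ to $h_0$ with $\sigma=0$ and $a'=b'=\ell$. This is allowed because $\zeta_{h_1}\le\zeta_0=0$.

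In all but the last application, $a'$ and $b'$ are the profile values recorded in the type.

At most $|E|/(4N)$ pairs are discarded. The result is an $(\ell,\ell,\lambda^{q+1},R)$-family with $R=(\lambda\Lambda^2)^{q+1}2^{\sigma_0}\rho$. Dropping the tiles of spread above $4NR4^{-\ell}$ loses at most $|E|/(4N)$ more pairs, so at least $|E|/(2N)$ remain.

All these factors are $2^{O(q^2\log\log n+L/q)}$, which gives $\Gamma$. A tile that is not sound is a subtile of $E$ and still has spread $\rho\ge1$. ∎

### 4.6 Identifying Relays

Fix $1\le D\le n$.

**Definition 4.** A *relay* is a pair of partial integer functions $x,y$ on the states. It is *safe* if $x(u)+y(v)\ge\min\{d(u,v),2D+1\}$ whenever both terms are defined. It *covers* $(u,v)$ if $x(u)+y(v)=d(u,v)$. The *load* of a set of relays is the largest number of them in which one state appears.

Call an instance on states *faithful* for $E$ if $M\ge\min\{d,2D+1\}$ on $U\times V$ and $M=d$ on $E$. In a faithful instance, a sound tile of spread 0 is a safe relay covering its pairs.

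**Lemma 6.** Suppose a faithful instance has at most one entry gate and one exit gate per block. Let $E$ be a tile at level 0 with spread $\rho$, where $1\le\rho\le\Gamma n$. Then safe relays of load $\Gamma^{O(1)}\sqrt\rho$ cover $E$.

*Proof.* Apply Theorem 1 with the least $L$ such that $4^L>\Gamma\rho$. If $\ell=L$, every tile has spread 0. Otherwise each tile lies in one block, with gates $i$ and $j$. It is then covered by $x(u)=f_u(i)$ and $y(v)=B(i,j)+g_v(j)$, restricted to its sources and targets. Repeat $O(\Gamma\log n)$ times on the uncovered pairs. ∎

**Theorem 2.** In a planar directed graph, the pairs at distance at most $D$ can be covered by relays of load $\sqrt D\cdot n^{o(1)}$. All entries lie in $[0,D]$, and $x(u)+y(v)\ge d(u,v)$ whenever both are defined.

*Proof.* It suffices to find safe relays. Shift a constant from $x$ to $y$ so that $\min x=0$, which makes $y\ge0$, and delete the entries above $D$. No covered pair at distance at most $D$ is lost. Every remaining sum is at most $2D$, so it is at least $d(u,v)$.

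By Lemma 1, we may fix $(Q,P)$ and consider the pairs at distance at most $D$ that it serves. Attach to each state a pendant source copy and a pendant target copy by edges of length 0. Paths will run between these copies, so they start and end off $P$.

*Step 1: canonical paths.* Number the vertices, beginning with $p_1,p_2,\dots$ along $P$. Vertices added later receive later numbers. Among the shortest paths between two vertices, the *canonical* one maximizes the sum of $2^{-\nu}$ over the numbers $\nu$ of its vertices. None of our graphs has a cycle of length 0, so this path is unique, and its subpaths are canonical.

For $i<j$, a shortest path from $p_i$ to $p_j$ meets $P$ only in $p_i,\dots,p_j$. The canonical one therefore follows $P$.

Assign to each pair the smallest dyadic interval of $P$ containing every vertex at which its canonical path meets $P$. Record the level of this interval, the side of $P$ on which the path first enters, and the side on which it last leaves. At each end of $P$, fix an arbitrary boundary between the two sides. There are $O(\log n)$ records. Fix one, and let $E$ be its pairs. We refer to its two sides as the *entry side* and the *exit side*.

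*Step 2: the outer instance.* A *collar of weight $\Omega$* around a subpath $S$ of $P$ is built as follows. Wherever an edge outside $S$ has an end in $S$, insert a new vertex, called a *port*. It is joined to that end by a *connector* of length 0, directed like the edge. Then join cyclically consecutive ports by edges of length $\Omega$ in both directions. If a subpath of $S$ is deleted, its ports lie in order on the boundary of a disc containing the rest of the graph.

Put a collar of weight $2D+1$ around $P$. The blocks are the dyadic intervals of the recorded level. The entry gates are the incoming ports on the entry side, and the exit gates are the outgoing ports on the exit side.

Let $f_u(i)$ be the distance from $u$ to $i$ avoiding $P$, and let $g_v(j)$ be the distance from $j$ to $v$ avoiding $P$. Let $B(i,j)$ be the unrestricted distance. For the sources and targets of $E$ these are finite, and both families are tame by Lemma 2.

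The instance is faithful. The block of a pair is its assigned interval, because an optimal block further left would give a shortest path through an earlier vertex of $P$. With $x=y=0$, the set $E$ is a tile of spread $D$.

Apply Theorem 1 with the least $L$ such that $4^L>\Gamma D$. If $\ell=L$, the tiles are already relays. Otherwise each tile $T$ lies in one block $K$. Steps 3 and 4 cover it with load $\Gamma^{O(1)}\sqrt{\max\{1,\rho_T\}}$. In either case the total load is at most
$$\Gamma2^\ell\cdot\Gamma^{O(1)}\sqrt{\max\{1,\Gamma D4^{-\ell}\}}=\Gamma^{O(1)}\sqrt D .$$
Repeating $O(\Gamma\log n)$ times then covers $E$.

*Step 3: the geometry of one block.* If $K$ is a single vertex, the distances to and from it form a relay covering $T$. Otherwise let $K^-$ and $K^+$ be the earlier and later halves of $K$. One relay covers the pairs whose canonical path contains the last vertex of $K^-$.

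Each remaining path meets both halves. By Step 1, all its visits to $K^+$ precede all its visits to $K^-$. From now on $T$ consists of these pairs.

Let $X$ be $Q$ with $P\setminus K$ deleted and a collar of weight $\Omega$ around $K$. Choose $\Omega$ larger than $2D$ and than every sum $x(w)+y(v)$ of the tile. Let $i$ range over the outgoing ports of $K^+$, and $j$ over the incoming ports of $K^-$. The path of a pair $e$ last leaves $K^+$ at a port $i(e)$ and first enters $K^-$ at a port $j(e)$. Define
$$\varphi_w(j)=d_{X-K^-}(w,j),\qquad C(i,j)=d_{X-K}(i,j),\qquad\psi_v(i)=d_{X-K^+}(i,v).$$

The two kinds of port occupy disjoint arcs of the collar. Number them in opposite rotational directions. Then $C$ is Monge, by (F1) and an exchange of paths at a common vertex. By Lemmas 2 and 3, the family $(\psi_v)$ is tame, and so is the family of envelopes
$$\tilde\varphi_w(i)=\max_j\{\varphi_w(j)-C(i,j)\}.$$

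Let $Y_w$ be the set of $j$ for which the canonical path from $w$ to $j$ in $X-K^-$, extended by the connector of $j$, first enters $K$ on the entry side. We claim that $Y_w$ consists of at most two intervals.

The extended paths form a tree, if the ends of the final connectors are treated as separate leaves. Cutting each path where it first enters $K$ gives a subtree. Each leaf of the subtree accounts for consecutive leaves of the whole tree. By (F2), as $j$ moves around $K^-$, the first entry moves monotonically around $K$, making at most one turn. The entry side is an arc, which proves the claim.

Let $I_v$ be the set of $i$ for which the canonical path from $i$ to $v$ in $X-K^+$ meets $K^-$ and last leaves $K$ on the exit side. This set consists of $O(1)$ intervals. For the condition on the side, prefix each path with its connector and reverse the preceding argument.

For the condition of meeting $K^-$, suppose four ports alternate between paths that meet it and paths that avoid it. The first two paths, up to their first visits to $K^-$, form a connected set together with $K^-$. The other two are connected through $v$. By (F1), an avoiding path shares a vertex with one of those initial parts. Canonical paths to $v$ agree after a common vertex, so that path meets $K^-$, a contradiction.

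Finally, for each maximal interval $Y$ of $Y_w$, take the smallest interval containing $i(e)$ for all pairs $e$ of $T$ with source $w$ and $j(e)\in Y$. Let $I_w$ be the union of these at most two intervals.

*Step 4: the inner instance.* Obtain $f^*_w$ from $\tilde\varphi_w$ by adding a large constant outside $I_w$. Obtain $g^*_v$ from $\psi_v$ by adding it outside $I_v$. Both families remain tame. We claim that for all $w\in U_T$, $v\in V_T$ and $i$,
$$f^*_w(i)+g^*_v(i)\ge\min\{M_K(w,v),\Omega\}. \tag{7}$$

The large constant handles $i\notin I_w\cap I_v$. For the other $i$, it suffices to find a walk in $X$ from $w$ to $v$ that is no longer than the left side, first enters $K$ on the entry side, and last leaves it on the exit side. Such a walk either uses a collar edge or has length at least $M_K(w,v)$.

Let the canonical path defining $\psi_v(i)$ first enter $K^-$ through the port $j$, and let $t$ be its remaining length from there. Then $\psi_v(i)\ge C(i,j)+t$.

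If $j\in Y_w$, use $\tilde\varphi_w(i)+C(i,j)\ge\varphi_w(j)$. The required walk is the canonical path from $w$ to $j$, followed by the remainder of length $t$.

If $j\notin Y_w$, then since $i\in I_w$, the source $w$ has pairs with ports $(i_1,j_1)$ and $(i_2,j_2)$ such that $i_1\le i\le i_2$ and $j_1,j_2$ lie in one interval of $Y_w$. So $j$ is larger than both or smaller than both. In the first case the Monge inequality gives
$$\tilde\varphi_w(i)+C(i,j)\ \ge\ \varphi_w(j_2)-C(i,j_2)+C(i,j)\ \ge\ \big(\varphi_w(j_2)-C(i_2,j_2)\big)+C(i_2,j).$$
The bracket is the length of the second pair's path up to $i_2$. Follow that path to $i_2$, continue to $j$, and finish with the remainder. The other case uses $(i_1,j_1)$ in the same way. This proves (7).

For a pair $e=(u,v)$ of $T$, we have $i(e)\in I_u\cap I_v$. By the triangle inequality in $X-K^-$, the value $\tilde\varphi_u(i(e))$ is at most the length of its path up to $i(e)$. Hence $f^*_u(i(e))+g^*_v(i(e))\le d(u,v)$.

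Form the instance with functions $f^*$ and $g^*$, one block for each $i$, and $B=0$. By (7) and the last inequality, it is faithful. The same inequalities show that the pairs of $T$, with the same $x$ and $y$, form a tile at level 0 of spread $\max\{1,\rho_T\}$. Lemma 6 covers them with the load promised in Step 2. ∎

### 4.7 Labels and Compression

**Theorem 3.** Let $G$ be an unweighted planar directed graph on $n$ states.

1. There are labels of $n^{1/3+o(1)}$ bits such that the labels of $u$ and $v$ determine $d(u,v)$.
2. For any $k$ terminals, there is a directed graph with $\sqrt{kn}\cdot n^{o(1)}$ edges and integer lengths in $[0,n]$ that contains the terminals and has the same distances among them. In particular, these distances can be stored in $\sqrt{kn}\cdot n^{o(1)}$ bits.

*Proof.* By random sampling, any polynomial number of sets of at least $D$ states can all be met by a set of $O((n/D)\log n)$ states.

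For the first claim take $D=\lceil n^{2/3}\rceil$. Choose such a set $A$ meeting one shortest path for every pair with $D<d(u,v)<\infty$. A label lists the state's distances to and from $A$, and its relay entries from Theorem 2. Each item takes $O(\log n)$ bits. The decoder takes the least sum through a member of $A$ or a shared relay, and returns $\infty$ if there is none. No sum is below $d(u,v)$, and one equals it when $d(u,v)$ is finite.

For the second claim take $D=\lceil n/k\rceil$, and fix a shortest path for each ordered pair of terminals that has one. Let $A$ contain the terminals and meet every stretch of $D$ consecutive states on these paths. We can take $|A|=O(k\log n)$.

Create a vertex $z$ for each relay. For $u,v\in A$, add edges $u\to z$ of length $x(u)$ and $z\to v$ of length $y(v)$, wherever these are defined. There are $|A|\sqrt D\cdot n^{o(1)}=\sqrt{kn}\cdot n^{o(1)}$ edges. No distance decreases, by Theorem 2. Each fixed path splits at members of $A$ into pieces of length at most $D$, and each piece is covered by a relay. ∎

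The lower bounds recalled in Section 2 match both claims up to $n^{o(1)}$, the second for $k\ge n^{1/3}$.

The matrix question of [2] also has a negative answer. Suppose every $k\times k$ Boolean matrix can be recovered, by a fixed rule, from the distances among $2k$ states of some unweighted planar directed graph with at most $n$ states. Counting encodings gives $k^2\le\sqrt{2kn}\cdot n^{o(1)}$, so $n\ge k^{3-o(1)}$.

## 5 Conclusion

One-way transitions do not change the exponents of distance compression or distance labeling in unweighted planar graphs. In a planar deterministic MDP, the dominant peak at a state can therefore be found from the peak heights and the $n^{1/3+o(1)}$-bit labels of that state and the reward states. The same labels serve every discount factor and every placement of rewards.

Two questions remain. Our overhead comes from alternating between sources and targets in Theorem 1, and we do not know whether it can be made polylogarithmic. We have also not addressed the question of [2] of answering distance queries in polylogarithmic time within the same space.
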